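\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{mydef}{Definition}
\newtheorem{prb}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Identifying Generic Polynomial System Dynamics\\
from Local Observations of Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a nonlinear control system can be recovered from its reachable sets when trajectories, inputs and the initial set are unknown, and the sets are seen only in a small region for a short time. We consider continuous-time systems of dimension at least two. The drift is a generic polynomial of degree at least two, and the inputs range over a polytope or a ball and enter through a polynomial matrix. We obtain two results. First, whenever the reachable sets sweep a positive volume in the observed region, the observed boundary points and normals satisfy no polynomial relation. For inputs in a ball and an input matrix of rank at least two, the observation therefore determines the available velocities at every state, among polynomial models of this form and of any degree. Among polynomial models with a constant input matrix, including single-input ones, it determines the drift up to a constant, and observing the entire sets determines the velocities. Second, for inputs in a ball and models of bounded degree and coefficients, we recover the dynamics from finitely many linear equations, and we prove that finitely many sufficiently frequent snapshots determine them with Lipschitz stability. This requires the same rank condition or, for a single input, a moving piece of boundary for each extreme input. The reachable sets need not be smooth or convex.
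\end{abstract}

\section{Introduction}

The aim of this paper is to find out how much the reachable sets of a nonlinear system reveal about its dynamics. An observer of a dense swarm may be unable to follow any agent and yet be able to see the region that the agents can occupy. Such an observer rarely knows where the swarm started, and may see only a small part of its edge. We show that, for broad classes of systems with a generic polynomial drift, any moving part of the edge determines the dynamics, even at states that are never reached.

The uniqueness theorems that we know for this problem concern linear systems and use entire reachable sets. H\'ajek \cite{hajek} and Hautus and Olsder \cite{hautus} studied continuous-time systems with coinciding reachable sets. Our starting point is the work of Shafa, Dong and Ornik \cite{sdo}, who were motivated by swarms and cell populations. They recover a generic discrete-time, single-input linear system that starts at the origin and has a known asymmetric input interval. Their method subtracts consecutive reachable sets in the sense of Minkowski, and so depends on superposition. Work on unknown nonlinear systems \cite{so,alanwar} has mostly gone in the other direction, from information about the dynamics to bounds on reachable sets.

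A related line of research asks when one solution determines a differential equation. For polynomial equations, Scholl et al.\ \cite{scholl} show that the criterion is algebraic independence of the quantities entering the equation, and Shumaylov et al.\ \cite{shumaylov} treat single trajectories of analytic vector fields. The boundary of a reachable set solves a Hamilton--Jacobi equation, which has an infinite-dimensional family of generally nonsmooth solutions. We prove the required independence for all moving solutions at once. This is not a matter of counting dimensions: a smooth moving boundary samples the Hamiltonian on only $n$ of the $2n-1$ dimensions of positions and directions.

The proof connects identification with a question raised by Bernstein and Lunts \cite{bl} in the theory of differential operators: which involutive varieties can a generic hypersurface of phase space contain? For the hypersurface defined by a generic vector field, the homogeneous ones were determined by Coutinho \cite{coutinho} in dimension three and by Pereira \cite{pereira} in general. Jaoui \cite{jaoui} extended the analysis to the whole projectivized cotangent bundle. These results concern systems without inputs. We prove a statement of this kind for systems with a prescribed set of inputs, by a limit in which the drift dominates. Passing to leading terms in such a limit is in the spirit of Ziglin \cite{ziglin}.

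Section II formulates the problems and relates boundary motion to the dynamics. Section III proves that the observations satisfy no polynomial relation (Theorem~\ref{dense}) and derives uniqueness (Theorem~\ref{unique}). For inputs in a ball, Section IV gives the reconstruction (Theorem~\ref{finite}) and its stability under sampling and noise (Theorem~\ref{stable}). Section V contains an explicit system to which the theory applies, and examples showing why its hypotheses are needed.

\subsection{Notation}

Throughout, $n\ge2$ and $d\ge2$. The space of real polynomial vector fields on $\R^n$ of degree at most $d$ is $\cP_d$. We write $\mathbb B$ for a closed Euclidean unit ball, $\ip pw=\sum p_iw_i$ (also over $\C$), and $\|\cdot\|$ for the Euclidean norm of the coefficients of a polynomial map. A set is \emph{Zariski dense} if no nonzero polynomial vanishes on it. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities, and a map is semialgebraic if its graph is. On $\C^{2n}$, with coordinates $(x,\xi)$, we use the form $\omega=\sum d\xi_i\wedge dx_i$ and the Poisson bracket $\{a,b\}=\ip{a_\xi}{b_x}-\ip{a_x}{b_\xi}$.

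\section{Problem Statement}

We consider the system
\begin{equation}\label{sys}
\dot x\in F(x)=f(x)+K(x),\qquad x(0)\in\mathcal X_0,
\end{equation}
where $f\in\cP_d$ and $\mathcal X_0\subset\R^n$ is any nonempty compact set. The main case is $K(x)=G(x)\mathcal U$, that is, $\dot x=f(x)+G(x)u$ with $u\in\mathcal U$. All velocity maps, including those of competing models, are locally Lipschitz with nonempty compact convex values. Reachable sets depend on the dynamics only through $F$, so $F$ is the most we can hope to recover. Knowing $F$ is equivalent to knowing the Hamiltonian
\[
H(x,p)=\ip p{f(x)}+h(x,p),
\]
where $h(x,p)=\max_{w\in K(x)}\ip pw$.

\begin{mydef}\label{adm}
The map $K$ is \emph{admissible} if it is semialgebraic and there is a real polynomial $P(x,p,v)$, homogeneous of some degree $\mu$ in $(p,v)$, such that
\[
P(x,p,h(x,p))\equiv0,\qquad P(x,0,1)\not\equiv0.
\]
\end{mydef}

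Let $G$ be any polynomial matrix. If $\mathcal U$ is a polytope with vertices $u_j$, then $G\mathcal U$ is admissible, with $P=\prod_j(v-\ip p{Gu_j})$. So is $G\mathbb B$, with $P=v^2-|G^Tp|^2$. In particular, no genericity is asked of the inputs.

Let $\cR(t)$ be the set of states reached by \eqref{sys} at time $t$.

\begin{mydef}
A \emph{window} is a set $W=I\times\Omega$, where $I\subset(0,\infty)$ is a bounded open interval and $\Omega\subset\R^n$ is open. A point of $\Omega$ is \emph{swept} if it belongs to $\cR(t)$ for some but not all $t\in I$. The window is \emph{active} if the swept points have positive volume.
\end{mydef}

Every active window contains arbitrarily small active windows. If each $\cR(t)$ is the closure of its interior, activity just means that $\cR(t)\cap\Omega$ is not constant on $I$. We assume that the trajectories of every model considered stay in a bounded set up to time $\sup I$. The tube
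\[
\cT=\{(t,x):0\le t\le\sup I,\ x\in\cR(t)\}
\]
is then compact \cite{aubin}.

\begin{prb}\label{p1}
Decide whether the sets $\cR(t)\cap\Omega$, $t\in I$, determine $F$ when $f$, $K$ and $\mathcal X_0$ are all unknown.
\end{prb}

We first describe what can be read directly from these sets. A vector $\nu=(\tau,p)$ is a \emph{normal} at $z=(t,x)\in\cT\cap W$ if, for some $C>0$,
\begin{equation}\label{prox}
\ip\nu{z'-z}\le C|z'-z|^2\quad\text{for all }z'\in\cT.
\end{equation}
This property is local, so it depends only on $\cT\cap W$. If $p\neq0$, we call $(x,p,v)$ with $v=-\tau$ a \emph{measurement}. When the boundary is smooth and $|p|=1$, a measurement consists of a boundary point, the outer normal, and the normal speed. Let $\cN(W)$ be the set of pairs $(x,p)$ that occur in measurements. The following relation is classical; see \cite{clarke}.

\begin{lem}\label{hj}
Every normal satisfies $\tau+H(x,p)=0$.
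\end{lem}
\begin{proof}
Let $w\in F(x)$. The point of $F(y)$ nearest to $w$ is continuous in $y$, so by Peano's theorem some trajectory leaves $x$ with velocity $w$. Inserting it in \eqref{prox} gives $\tau+\ip pw\le0$. On the other hand, some trajectory from $\mathcal X_0$ arrives at $x$ at time $t$. Its backward difference quotients have a limit point $w\in F(x)$, for which \eqref{prox} gives $\tau+\ip pw\ge0$.
\end{proof}

The proof applies to any velocity map. Thus all models that fit the observations have the same Hamiltonian on $\cN(W)$, and Problem~\ref{p1} becomes a question about the size of this set. We also want an answer that uses finite and imperfect data.

\begin{prb}\label{p2}
Compute $F$ from finitely many measurements, and bound the error of a model that fits the reachable sets only approximately and at finitely many times.
\end{prb}

\section{Uniqueness of the Identified Dynamics}

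Some systems cannot be identified at all. Let $J$ be the rotation of $\R^2$ by $\pi/2$, and consider
\[
\dot x=(\alpha+\beta|x|^2)Jx+u,\qquad |u|\le1,\quad x(0)=0.
\]
For all $\alpha$ and $\beta$, the set $\cR(t)$ is the disc of radius $t$. The drift is hidden because the normals obey the relation $\ip p{Jx}=0$. We will show that for a generic drift no initial set produces such a relation. A relation would yield a special algebraic variety, which we call an obstruction. Obstructions survive limits, and so it will suffice to exclude them for one quadratic vector field.

An irreducible variety $Z\subset\C^{2n}$ is \emph{dominant} if its projection to the $x$-space is Zariski dense. It is \emph{involutive} if its ideal is closed under the Poisson bracket. Equivalently, its general tangent space contains its own $\omega$-orthogonal complement. By linear algebra, this holds exactly when $\dim Z=n+s$ with $s\ge0$ and $\omega^{s+1}$ vanishes on $Z$. An involutive variety is invariant under the Hamiltonian flow of every polynomial that vanishes on it.

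Let $\Lambda$ be the set of points $(x,p/v)$ obtained from measurements with $v\ne0$. By Lemma~\ref{hj} and the homogeneity of $P$, it lies in
\[
\Sigma_f=\{(x,\xi)\in\C^{2n}:P(x,\xi,1-\ip\xi{f(x)})=0\}.
\]
The bracket property in the next proof is due to Bony \cite{bony}; see also \cite[Sec.~8.5]{hormander}. It lets us avoid all regularity assumptions on $\cR(t)$.

\begin{lem}\label{inv}
If $W$ is active, the Zariski closure of $\Lambda$ in $\C^{2n}$ has a dominant involutive component.
\end{lem}
\begin{proof}
Let $x$ be swept. The set $\{t\in I:x\in\cR(t)\}$ is closed in $I$ and has a boundary point $t_1\in I$. Choose $t_2$ with $x\notin\cR(t_2)$ and with $\rho=|t_1-t_2|$ so small that $[t_2-\rho,t_2+\rho]\subset I$. Let $(t,y)$ minimize $(t-t_2)^2+k|y-x|^2$ over $\cT$. The minimum is at most $\rho^2$, so $t\in I$ and $|y-x|\le\rho/\sqrt k$. For large $k$ we have $y\in\Omega\setminus\cR(t_2)$, and hence $t\ne t_2$. The negative gradient of the minimized function is then a normal with $\tau\ne0$. Thus the projection of $\Lambda$ comes arbitrarily close to every swept point. It is therefore Zariski dense, and some component of the closure of $\Lambda$ is dominant.

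We next show that if $a$ and $b$ vanish on $\Lambda$, so does $\{a,b\}$. We may take $a,b$ real. Set $\tilde a(t,x,\tau,p)=a(x,-p/\tau)$, and define $\tilde b$ likewise. These functions vanish on all normals over $W$ with $\tau\ne0$. They do not depend on $t$, so their Poisson bracket in $\R^{n+1}\times\R^{n+1}$ is $-\tau^{-1}\{a,b\}(x,-p/\tau)$.

For $q\in\R^{n+1}$, let $\pi(q)$ be a nearest point of $\cT$, and put $\Phi(q)=(\pi(q),q-\pi(q))$. The vector $q-\pi(q)$ satisfies \eqref{prox} at $\pi(q)$. Moreover, $\pi(q)$ is a subgradient of the convex function $\max_{z\in\cT}(\ip qz-|z|^2/2)$. By the Alexandrov--Mignot theorem \cite[Ch.~13]{rw}, the subdifferential of a finite convex function is differentiable almost everywhere, with a symmetric derivative $S$. At such a point the range of $D\Phi$ is $\{(Sq',q'-Sq'):q'\in\R^{n+1}\}$. This subspace has dimension $n+1$ and is Lagrangian, because $S$ is symmetric. If $\pi(q)\in W$ and $\tau\ne0$ at $\Phi(q)$, then $\tilde a\circ\Phi$ and $\tilde b\circ\Phi$ vanish near $q$. Hence $d\tilde a$ and $d\tilde b$ annihilate a Lagrangian subspace, and $\{\tilde a,\tilde b\}(\Phi(q))=0$.

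Now let $\nu$ be any normal at $z\in\cT\cap W$ with $\tau\ne0$. For $0<\kappa<1/(2C)$, inequality \eqref{prox} shows that $z$ is the only point of $\cT$ nearest to $z+\kappa\nu$. So $\Phi(q)\to(z,\kappa\nu)$ as $q\to z+\kappa\nu$. By continuity, $\{a,b\}$ vanishes on all of $\Lambda$.

At a general point of any component of the closure, the differentials of the polynomials vanishing on $\Lambda$ span the conormal space. Every component is therefore involutive.
\end{proof}

\begin{mydef}
An \emph{obstruction} is a dominant involutive irreducible variety of dimension at most $2n-2$, other than the zero section $\{\xi=0\}$. It has \emph{type} $(s,e)$ if its dimension is $n+s$ and its degree is $e$.
\end{mydef}

We use a standard fact about families. Varieties of given dimension and degree are parametrized by a constructible subset of a Chow variety \cite[Lect.~21]{harris}. Irreducibility, inclusion in a hypersurface, and the tangent space conditions that express dominance and involutivity are constructible conditions. Suppose that the equation of a hypersurface depends polynomially on parameters. Then the pairs consisting of a parameter value and an obstruction of type $(s,e)$ in that hypersurface form a constructible set. By Chevalley's theorem, so do the parameter values that occur.

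\begin{lem}\label{limit}
Let $P$ be homogeneous of degree $\mu$ in $(p,v)$, with $P(x,0,1)\not\equiv0$. Let $f,g$ be complex polynomial vector fields and $c\in\C$. Suppose that for infinitely many $\eps\in\C$ the set
\begin{equation}\label{fam}
P(x,\eps\xi,c-\ip\xi{f+\eps g})=0
\end{equation}
contains an obstruction of type $(s,e)$. Then some level set $\{\ip\xi f=c'\}$ contains an obstruction of dimension $n+s$.
\end{lem}
\begin{proof}
Choose an irreducible curve of pairs $(\eps,Z)$ on which $\eps$ is not constant. After removing finitely many pairs, the closure $\cZ$ of the union of the sets $\{\eps\}\times Z$ is irreducible of dimension $n+s+1$. It satisfies \eqref{fam}, dominates the $(\eps,x)$-space, and is not contained in $\{\xi=0\}$. Its general fibers over $\eps$ are unions of obstructions, so
\begin{equation}\label{form}
d\eps\wedge\omega^{s+1}=0\quad\text{on }\cZ.
\end{equation}

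As $\eps\to0$, the fibers may collapse to the zero section or escape to infinity, so we rescale them. By dominance, $\cZ$ has a point $(\eps,x,\xi(\eps,x))$ with $\xi\ne0$ algebraic over $\C(\eps,x)$. Puiseux's theorem gives an expansion
\begin{equation}\label{puis}
\xi(\eps,x)=\eps^{\gamma}\sum_{j\ge0}\eps^{j/k}\,\xi^{(j)}(x),\qquad \xi^{(0)}\ne0,
\end{equation}
where $k\ge1$ and $k\gamma$ are integers and the $\xi^{(j)}$ are algebraic over $\C(x)$.

Substitute $\eps=\lambda^k$ and $\xi=\lambda^{k\gamma}\eta$. For $\lambda\ne0$ this is a finite unramified covering, so the preimage of $\cZ$ has pure dimension $n+s+1$. Let $\cZ'$ be the closure of a component containing the point \eqref{puis}. Setting $\lambda=0$ in its equations shows that $\cZ'\cap\{\lambda=0\}$ contains the graph of $\xi^{(0)}$. Let $Z_0$ be a component of this intersection containing the graph. It has dimension $n+s$ by the principal ideal theorem. It is dominant and is not the zero section.

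Put $\omega'=\sum d\eta_i\wedge dx_i$. By \eqref{form}, $d\lambda\wedge(\omega')^{s+1}=0$ on $\cZ'$. The normalization of $\cZ'$ contains a divisor $E$ that maps finitely onto $Z_0$, and it is smooth at a general point of $E$. Near that point, $\lambda=y^l$ for a holomorphic coordinate $y$ defining $E$. Hence $dy\wedge(\omega')^{s+1}=0$, so $(\omega')^{s+1}$ vanishes on $E$ and thus on $Z_0$. Therefore $Z_0$ is an obstruction.

Finally, on $\cZ'$ equation \eqref{fam} reads
\[
P(x,\eps\eta,c\eps^{-\gamma}-\ip\eta{f+\eps g})=0.
\]
If $c\ne0$ and $\gamma>0$, multiplying by $\eps^{\gamma\mu}$ and setting $\lambda=0$ gives $P(x,0,1)=0$ on $Z_0$, contrary to dominance. So $c\eps^{-\gamma}$ has a finite limit $c'$, and $P(x,0,1)(c'-\ip\eta f)^\mu=0$ on $Z_0$. By dominance, $\ip\eta f=c'$ on $Z_0$.
\end{proof}

The next lemma is close in substance to the results of Pereira \cite{pereira} and Jaoui \cite{jaoui} on generic vector fields. We give a direct proof, by monodromy, of the form that we need.

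\begin{lem}\label{seed}
There is a complex vector field $f_*$ of degree two such that no level set of $\ip\xi{f_*}$ contains an obstruction.
\end{lem}
\begin{proof}
Write $x=(z,y)$ and $\xi=(\zeta,\eta)$, with $y,\eta\in\C^N$ and $N=n-1$. Let $a_0,a_1$ be affine vector fields on $\C^N$, with linear parts $A_0,A_1$, and consider
\begin{equation}\label{fuchs}
\frac{dy}{dz}=V(z,y):=\frac{a_0(y)}z+\frac{a_1(y)}{z-1}.
\end{equation}
Put $A(z)=A_0/z+A_1/(z-1)$.

\emph{Step 1: choice of $a_0,a_1$.} Continuing solutions around $0$ and $1$ gives affine maps $\Gamma_0,\Gamma_1$. The holomorphic map $(a_0,a_1)\mapsto(\Gamma_0,\Gamma_1)$ has derivative $2\pi i$ times the identity at the origin. Hence a nonempty open set of pairs $(\Gamma_0,\Gamma_1)$ arises from fields for which $A_0$, $A_1$ and $A_0+A_1$ have no integer eigenvalue.

In this open set, choose $\Gamma_0$ with multiplicatively independent eigenvalues. In suitable affine coordinates, its powers are Zariski dense in the diagonal group $T$. The Lie algebra of an algebraic group of affine maps containing $T$ is spanned by that of $T$ and by some of the fields $\partial_i$ and $y_j\partial_i$, $i\ne j$, because these have distinct nonzero weights. There are finitely many such algebras. No proper one is an ideal, since brackets with the algebra of $T$ produce all the listed fields. Choose $\Gamma_1$ outside the normalizers of the proper ones. The monodromy group of \eqref{fuchs} is then Zariski dense in the affine group, for every base point.

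\emph{Step 2: the obstructions of $f_0=z(z-1)(1,V)$.} This field is quadratic. Let $Z\subset\{\ip\xi{f_0}=c\}$ be an obstruction. For $z_0\ne0,1$, the equation determines $\zeta$, so $Z\cap\{z=z_0\}$ is an algebraic subset of the $(y,\eta)$-space of dimension less than $2N$. The Hamiltonian flow of $\ip\xi{f_0}$ preserves $Z$, and it is given by \eqref{fuchs} and $d\eta/dz=-A^T\eta$. The slice is therefore invariant under
\[
(y,\eta)\mapsto(Ly+b,L^{-T}\eta)
\]
for every monodromy map $y\mapsto Ly+b$. By density, the same holds for every invertible affine map. These maps act transitively on $\{\eta\ne0\}$, so $\eta=0$ on $Z$. Thus $Z$ is the graph of the one-form $c\alpha$, where $\alpha=dz/(z(z-1))$, and $c\ne0$.

The graph of a nonzero closed one-form with algebraic coefficients is an obstruction. It follows that
\begin{equation}\label{closed}
\beta\text{ closed, algebraic},\ \beta(f_0)=c\ \Longrightarrow\ \beta=c\alpha .
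\end{equation}

\emph{Step 3: removing these obstructions.} Let $g=(y_1,0)$. We claim that $f_*=f_0+\eps g$ works for some $\eps$. Otherwise every $\eps\in\C$ has an obstruction, on a level $c\in\{0,1\}$ after scaling $\xi$. Since $\C$ is uncountable, infinitely many $\eps$ share the same $c$ and the same type $(s,e)$. Lemma~\ref{limit} with $P=v$, together with Step 2, gives $s=0$.

Now \eqref{puis} is a generic point of $\cZ$, and \eqref{form} says that $\ip{\xi(\eps,x)}{dx}$ is closed in $x$. So each $\beta_j=\ip{\xi^{(j)}}{dx}$ is closed. The coefficients of $\eps^\gamma$ and $\eps^{\gamma+1}$ in $\ip\xi{f_0+\eps g}=c$ show that $\beta_0(f_0)$ and $\beta_k(f_0)+\beta_0(g)$ are constants. By \eqref{closed}, $\beta_0$ is a nonzero multiple of $\alpha$. A linear combination $\beta$ of $\beta_k$ and $\alpha$ therefore satisfies $\beta(f_0)=\alpha(g)$. The difference of two Galois conjugates of $\beta$ vanishes by \eqref{closed}, so $\beta$ is rational.

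Write $\beta=\zeta\,dz+\ip\eta{dy}$. Then $\zeta+\ip\eta V=y_1z^{-2}(z-1)^{-2}$. Differentiating in $y$ and using $d\beta=0$, we obtain
\begin{equation}\label{eta}
\mathcal D\eta+A^T\eta=\frac{(1,0,\dots,0)^T}{z^2(z-1)^2},
\end{equation}
where $\mathcal D=\partial_z+\sum V_j\partial_{y_j}$. Differentiating again, the matrix $S=\partial\eta/\partial y$ satisfies $\mathcal DS+SA+A^TS=0$. Thus $Y^TSY$ is constant along solutions of \eqref{fuchs} when $dY/dz=AY$. On a general slice $z=z_0$, this gives $L^TS(Ly+b)L=S(y)$ for all monodromy maps. Since $S$ is rational, the identity extends to all invertible affine maps. Translations show that $S$ is constant on the slice, and dilations show that it is zero.

Hence $\eta$ is a nonzero rational function of $z$ alone. By the choice of eigenvalues, a finite pole of $\eta$ of order $l$ gives a pole of order exactly $l+1$ on the left of \eqref{eta}. So $z(z-1)\eta$ is a polynomial. If $\eta$ has leading term $z^l\eta_\infty$ at infinity, the left side of \eqref{eta} has leading term $z^{l-1}(l+A_0^T+A_1^T)\eta_\infty\neq0$, and so $l=-3$. The nonzero polynomial $z(z-1)\eta$ then tends to zero at infinity, a contradiction.
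\end{proof}

We can now prove that, for a generic drift, every active window is as informative as polynomial tests allow.

\begin{thm}\label{dense}
Let $n,d\ge2$ and let $K$ be admissible. For every $D\ge1$ there is a nonzero polynomial $\Delta_D$ on $\cP_d$ with the following property. If $\Delta_D(f)\ne0$, then for every initial set and every active window $W$, no nonzero polynomial of degree at most $D$ vanishes on $\cN(W)$. The coefficients of $\Delta_D$ lie in the field $\Bbbk$ generated by those of $P$.
\end{thm}
\begin{proof}
Let $\mathcal B_{s,e}$ be the constructible set of complex fields $f$ of degree at most $d$ for which $\Sigma_f$ contains an obstruction of type $(s,e)$. Suppose that it is Zariski dense. Then it contains a Zariski open neighborhood of some field $g$, and hence it contains $g+f_*/\eps$ for all but finitely many $\eps$. Replacing $\xi$ by $\eps\xi$ preserves obstructions and their types, and turns the equation of $\Sigma_{g+f_*/\eps}$ into
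\[
P(x,\eps\xi,1-\ip\xi{f_*+\eps g})=0.
\]
Lemma~\ref{limit} now contradicts Lemma~\ref{seed}. So the closure of $\mathcal B_{s,e}$ is a proper subvariety. It is invariant under the automorphisms of $\C$ that fix $\Bbbk$, and so it is defined over $\Bbbk$.

It remains to show that a relation of degree at most $D$ gives an obstruction in $\Sigma_f$ of degree at most some $e_*=e_*(n,d,D,P)$. We can then take for $\Delta_D$ a nonzero polynomial over $\Bbbk$ that vanishes on all $\mathcal B_{s,e}$ with $e\le e_*$.

Let $a\ne0$ be such a relation. The set $\cN(W)$ is invariant under positive scaling of $p$, so we may take $a$ homogeneous in $p$. Then $a$ vanishes on $\Lambda$, and on the variety $Z$ given by Lemma~\ref{inv}. Let $Y$ be a component of $\{a=0\}\cap\Sigma_f$ containing $Z$. Since $P(x,0,1)\not\equiv0$, no dominant subvariety of $\Sigma_f$ is invariant under scaling of $\xi$. So $Y$ is not a component of $\{a=0\}$, and $\dim Y\le2n-2$. By B\'ezout's theorem, $\deg Y\le D(d+1)\deg P$.

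At a general point of a variety of degree $e$, the conormal space is spanned by differentials of polynomials of degree at most $e$ that vanish on the variety. (Take the equations of its general linear projections to hypersurfaces \cite{mumford}.) If $Y$ has degree $e$ and is not involutive, two such polynomials have a bracket that does not vanish on $Y$. This bracket does vanish on $Z$. Intersect $Y$ with its zero set, and replace $Y$ by a component containing $Z$. The dimension drops, and the new degree is at most $2e^2$. After at most $n-2$ steps, $Y$ is involutive. It is dominant and lies in $\Sigma_f$, so it is the required obstruction.
\end{proof}

We call $f$ \emph{generic} for $K$ if $\Delta_D(f)\ne0$ for all $D$. The other drifts form a meager set of measure zero, which does not depend on the initial set or on the window. Every $f$ whose coefficients are algebraically independent over $\Bbbk$ is generic.

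We need one elementary observation. Let $G$ be a polynomial matrix with rank at least two at some point, and put $Q=GG^T$. For general $x$, the form $p^TQ(x)p$ is not the square of a linear form. Hence, for polynomials $a,b$ in $(x,p)$,
\begin{equation}\label{square}
a^2\,p^TQp=b^2\quad\Longrightarrow\quad a=b=0.
\end{equation}

\begin{thm}\label{unique}
Let $K$ be admissible, let $f\in\cP_d$ be generic for $K$, and let $W$ be active. Let $\dot x\in F'(x)$ be any semialgebraic system, with its own initial set, such that $\cR'(t)\cap\Omega=\cR(t)\cap\Omega$ for all $t\in I$. Then $H'=H$ on a nonempty open subset of $\R^{2n}$. Moreover:
\begin{enumerate}
\item[(a)] Suppose that $K=G\mathbb B$ and $F'=f'+G'\mathbb B$, where $G,f',G'$ are polynomial, of any degrees and with any numbers of inputs. If $G$ has rank at least two at some point, then $f'=f$ and $G'G'^T=GG^T$. Thus $F'=F$.
\item[(b)] Suppose that $K$ is constant and $F'=f'+K'$, where $f'$ is polynomial of any degree and $K'$ is constant. Then $f'-f$ is constant. If $\Omega=\R^n$, then $F'=F$.
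\end{enumerate}
\end{thm}
\begin{proof}
The semialgebraic set $\{H'=H\}$ contains $\cN(W)$ by Lemma~\ref{hj}, so it is Zariski dense by Theorem~\ref{dense}. A semialgebraic set with empty interior lies in an algebraic hypersurface. This proves the first claim.

For (a), put $\ell=\ip p{f'-f}$ and $Q'=G'G'^T$. On an open set, $|G'^Tp|=|G^Tp|-\ell$, and so
\[
2\ell\,|G^Tp|=p^T(Q-Q')p+\ell^2.
\]
Squaring and applying \eqref{square} gives $\ell=0$ and $Q'=Q$.

For (b), we have $\ip p{f'(x)-f(x)}=h(p)-h'(p)$ on an open set. The right side does not depend on $x$, so $f'-f$ is constant. Consequently $H'-H$ is a function of $p$ alone. Now let $\Omega=\R^n$, fix $p\ne0$ and $t_0\in I$, and maximize $\ip px-k(t-t_0)^2$ over $\cT$. For large $k$ the maximizer lies in $W$, and the gradient there is a normal with spatial part $p$. By Lemma~\ref{hj}, $H'-H$ vanishes at $p$.
\end{proof}

Theorem~\ref{unique} answers Problem~\ref{p1} for these two classes of systems. The competing model need not be generic or admissible. For the single-input system $\dot x=f(x)+bu$, $|u|\le1$, with generic $f$, part (b) says that the entire reachable sets, on any time interval in which they sweep a positive volume, determine $f$ and $\pm b$. This holds in every dimension $n\ge2$.

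\section{Recovering the System Dynamics}

We turn to Problem~\ref{p2} for the system
\begin{equation}\label{ball}
\dot x=f(x)+G(x)u,\qquad|u|\le1,
\end{equation}
where $f\in\cP_d$, $G$ is polynomial, and a bound $D\ge\max(d,\deg G)$ is known. Throughout this section we assume that $\Delta_{6D+6}(f)\ne0$, which holds on an open dense set of drifts of full measure. We also assume one of the following:
\begin{enumerate}
\item[(i)] $G$ has rank at least two at some point, and $W$ is active.
\item[(ii)] $G=g\not\equiv0$ is a single column, and $W$ contains active windows $W_+$ and $W_-$ such that $\pm\ip p{g(x)}\ge0$ on $\cN(W_\pm)$.
\end{enumerate}
Condition (ii) says that we see one piece of boundary driven by $u=1$ and one driven by $u=-1$.

By Lemma~\ref{hj}, each measurement satisfies $(v-\ip pf)^2=p^TQp$. With $M=Q-ff^T$, this becomes
\begin{equation}\label{lin}
2v\ip p{f(x)}+p^TM(x)p=v^2.
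\end{equation}
We regard \eqref{lin} as a linear equation for a vector $f$ of degree at most $D$ and a symmetric matrix $M$ of degree at most $2D$. The number of unknown coefficients is
\[
r=n\binom{n+D}n+\frac{n(n+1)}2\binom{n+2D}n.
\]

\begin{thm}\label{finite}
Under the assumptions of this section, there are $r$ measurements $(x_j,p_j,v_j)$ in $W$, with $G(x_j)^Tp_j\ne0$, for which the linear system \eqref{lin} is nonsingular.
\end{thm}
\begin{proof}
Let $(\tilde f,\tilde M)$ solve the homogeneous equation for all measurements with $G^Tp\ne0$. It suffices to show that it is zero. Put
\[
a=2\ip p{\tilde f},\qquad b=a\ip pf+p^T\tilde Mp,
\]
so that $a|G^Tp|+b=0$ at those measurements.

In case (i), the polynomial $p^TQp\,(a^2p^TQp-b^2)$ has degree at most $6D+6$ and vanishes on $\cN(W)$. It is zero by Theorem~\ref{dense}, and \eqref{square} gives $a=b=0$. In case (ii), the polynomial $\ip pg(b\pm a\ip pg)$ vanishes on $\cN(W_\pm)$. Both polynomials are therefore zero, and again $a=b=0$. Hence $\tilde f=0$ and $\tilde M=0$.
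\end{proof}

The procedure is now short. Select measurements that increase the rank of \eqref{lin} until it reaches $r$, solve for $(f,M)$, and put $Q=M+ff^T$. Then $F(x)=f(x)+Q(x)^{1/2}\mathbb B$. The rank is computed from the data, so the procedure certifies its own answer without knowledge of $\Delta_{6D+6}$.

Normals and speeds are derivatives of the observed sets, and one might expect them to make the problem unstable. The next theorem shows that the dynamics depend in a Lipschitz way on the sets themselves.

\begin{thm}\label{stable}
Fix system \eqref{ball}, its initial set and $W$, under the assumptions of this section, and fix $B>0$. There are $\sigma_0,C>0$ such that the following holds for all $0<\sigma\le\sigma_0$ and $\delta\ge0$. Let $(f',G')$ be a model of the form \eqref{ball}, with degrees at most $D$, with $\|f'\|+\|G'\|\le B$, and with any initial set. Suppose that, for all $t\in I\cap\sigma\mathbb Z$,
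\begin{equation}\label{fit}
\begin{aligned}
\cR(t)\cap\Omega&\subset\cR'(t)+\delta\mathbb B,\\
\cR'(t)\cap\Omega&\subset\cR(t)+\delta\mathbb B.
\end{aligned}
\end{equation}
Then
\[
\|f'-f\|+\|G'G'^T-GG^T\|\le C\delta/\sigma .
\]
It suffices to assume \eqref{fit} at a set of at most $2r$ of the sampling times, which does not depend on the model.
\end{thm}
\begin{proof}
Let $\varrho$ denote the left side, and assume $\varrho>0$. All constants and neighborhoods below are independent of the model, $\sigma$ and $\delta$. Since $\varrho$ is bounded, we may assume that $\delta$ is below a fixed positive threshold. Take the measurements of Theorem~\ref{finite}, made at times $t_j$.

\emph{Step 1: the Hamiltonians differ near some measurement.} Put $M'=Q'-f'f'^T$. The residual of $(f',M')$ in the $j$th equation \eqref{lin} is, up to sign,
\[
(v_j-H')\big(v_j-\ip{p_j}{f'}+|G'^Tp_j|\big),
\]
evaluated at $(x_j,p_j)$. The second factor is bounded, $v_j=H(x_j,p_j)$, and the system is nonsingular. Also, $\varrho$ is at most a constant times $\|f'-f\|+\|M'-M\|$. Hence there is $c>0$ such that $|(H'-H)(x_j,p_j)|\ge2c\varrho$ for some $j$. Next,
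\[
H'-H=\ip p{f'-f}+\frac{p^T(Q'-Q)p}{|G'^Tp|+|G^Tp|}.
\]
Near $(x_j,p_j)$ the denominator is bounded below and uniformly Lipschitz, so $H'-H$ has Lipschitz constant $O(\varrho)$. Thus, on a fixed neighborhood $\mathcal O_j$ of $(x_j,p_j)$, either $H'-H\ge c\varrho$ throughout or $H'-H\le-c\varrho$ throughout.

\emph{Step 2: a smooth barrier.} By \eqref{prox}, the function $\varphi_0(y)=\ip{p_j}{y-x_j}-C_j|y-x_j|^2$ is nonpositive on $\cR(t_j)$ for some $C_j$. Since $H$ is smooth near $(x_j,p_j)$, the method of characteristics gives a smooth solution of
\[
\varphi_t+H(y,\nabla\varphi)=0,\qquad\varphi(t_j,\cdot)=\varphi_0,
\]
near $(t_j,x_j)$. We work in a neighborhood contained in $W$, on which $(y,\nabla\varphi)\in\mathcal O_j$ and $\varphi$ has Lipschitz constant $L$.

The function $\varphi$ is nonincreasing along trajectories of $F$. It is constant along solutions of $\dot y=H_p(y,\nabla\varphi)$, which are trajectories of $F$. Following these up to time $t_j$ shows that $\varphi\le0$ at all points of $\cT$ near $(t_j,x_j)$ with $t\le t_j$. Fix also a trajectory $x(\cdot)$ from $\mathcal X_0$ with $x(t_j)=x_j$. By monotonicity, $\varphi(t,x(t))\ge0$ for $t\le t_j$ near $t_j$.

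\emph{Step 3: comparison.} Let $t_-$ and $t_+=t_-+\sigma$ be the last two sampling times not exceeding $t_j$. Speeds are uniformly bounded near $x_j$. So, for small $\sigma_0$ and $\delta$, all points below stay in the neighborhood of Step 2. By \eqref{fit}, $\varphi(t_\pm,\cdot)\le L\delta$ on $\cR'(t_\pm)$ near $x_j$. Also by \eqref{fit}, there are points $y_\pm\in\cR'(t_\pm)$ within $\delta$ of $x(t_\pm)$, and they satisfy $\varphi(t_\pm,y_\pm)\ge-L\delta$.

Suppose that $H'-H\ge c\varrho$. From $y_-$, follow a trajectory of $F'$ whose velocity maximizes $\ip{\nabla\varphi}\cdot$. It exists because the set of maximizers is upper semicontinuous with compact convex values \cite[Ch.~2]{aubin}. Along it, $\dot\varphi=H'-H\ge c\varrho$. At time $t_+$ we obtain $-L\delta+c\varrho\sigma\le L\delta$.

Suppose instead that $H'-H\le-c\varrho$. Along a trajectory of the model from its initial set to $y_+$, we have $\dot\varphi\le H'-H\le-c\varrho$ on $[t_-,t_+]$. At time $t_-$ we obtain the same inequality.

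In both cases $\varrho\le2L\delta/(c\sigma)$. Only two sampling times were used for each $j$.
\end{proof}

With $\delta=0$, Theorem~\ref{stable} shows that at most $2r$ local snapshots determine the dynamics exactly within the bounded model class. No limit $\sigma\to0$ is needed.

\section{Examples}

\subsection{A Nonlinear Oscillator Circuit}

Consider the forced van der Pol circuit with perturbed coefficients,
\[
\dot x=\begin{bmatrix}x_2\\-x_1+(1-x_1^2)x_2\end{bmatrix}
+\kappa\,q(x)+\begin{bmatrix}0\\1\end{bmatrix}u,
\]
where $|u|\le1$ and $\kappa\ne0$ is rational. Let the twenty coefficients of $q\in\cP_3$ be the numbers $e^{\sqrt l}$, with $l$ running over the first twenty primes. They are algebraically independent by the Lindemann--Weierstrass theorem. Here $P=v^2-p_2^2$ and $\Bbbk=\mathbb Q$, so the drift is generic.

By Theorem~\ref{unique}(b), any active window determines the drift up to a constant, among polynomial models with a constant semialgebraic input set. An active window with $\Omega=\R^2$ determines the velocity sets. Under condition (ii) with $D=3$, Theorem~\ref{finite} recovers the system from $r=104$ measurements.

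\subsection{Linear Drifts and Stationary Sets}

The assumption $d\ge2$ cannot be dropped. Let $\dot x=Ax+c+u$ with $|u|\le1$, and suppose that $A^Tw=\lambda w$ for a real unit vector $w$. Let $\mathcal X_0$ be a cube with a facet whose outer normal is $w$. Near the center of that facet and for short times, $\cR(t)$ is the half-space $\ip wx\le s(t)$, where $\dot s=\lambda s+\ip wc+1$. Indeed, every trajectory obeys this bound, and every nearby point of the half-space is reached with $u=w$.

If $\dot s\neq0$, we obtain active windows in which all normals are parallel. Adding to the drift any polynomial field orthogonal to $w$ leaves a sufficiently small such window unchanged. Since an open set of matrices has a real eigenvalue, Theorems~\ref{dense} and~\ref{unique} fail for $d=1$. It is the nonlinearity that makes every moving piece of the boundary informative.

Some motion is also necessary. If $\cR(t)=\mathcal X_0$ for all $t\geq0$, then $F$ and $2F$ have the same reachable sets.

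\section{Conclusion}

For an admissible input map and a generic polynomial drift of degree at least two, the boundary points and normals seen in any active window are Zariski dense, whatever the initial set. This identifies polynomial systems with inputs in a ball and an input matrix of rank at least two. It also identifies systems with a constant input set, up to a constant in the drift from a local view, and completely from the entire sets. Under the assumptions of Section IV, recovery reduces to linear algebra and is Lipschitz stable with finitely many snapshots.

The polynomials $\Delta_D$ and the constants in Theorem~\ref{stable} are not explicit, and we expect the constants to deteriorate quickly as the window shrinks. Estimating them is the main step toward practical use. It also remains to treat discrete-time systems, and families with exact structure, such as mechanical systems, which may lie entirely in the exceptional set.

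\end{document}
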